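# Input-to-state stability of a conservation law with nonlocal velocity: an exact criterion, and optimal gains for nonincreasing velocities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider nonnegative solutions of the nonlocal conservation law of a re-entrant factory, under outflux feedback with parameter $0<k<1$ and a bounded measurement error. For every positive $C^1$ velocity we give a necessary and sufficient condition for input-to-state stability (ISS) in $L^p$, $2\le p\le\infty$. For nonincreasing velocities satisfying this condition, we determine all ISS gains in $L^p$, $1\le p\le\infty$: they are the class-$\mathcal K$ majorants of an explicit static gain. If this static gain is also linearly bounded, we find the least linear gain and the supremum of the exponential decay rates. In contrast, if the velocity has positive derivative at a positive equilibrium, every ISS gain exceeds the static gain for small errors, and resonance can make the ratio arbitrarily large. The criterion and the optimal gains carry over to the upwind scheme, uniformly in the mesh. This needs the CFL condition and, unless the velocity is nonincreasing, one further mesh restriction.

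## 1. Introduction

A factory in which many items return repeatedly to the same machines can be described by a product density $\rho(t,x)$, where $x\in[0,1]$ is the degree of completion. In the model of Armbruster et al. [2], all items advance at a speed set by the total load:
$$
\partial_t\rho+\lambda(W(t))\,\partial_x\rho=0,\qquad W(t)=\int_0^1\rho(t,x)\,dx,\qquad \rho(0,\cdot)=\rho_0. \tag{1.1}
$$
The control is the influx $U(t)=\lambda(W(t))\rho(t,0)$. To hold the factory at a constant density $\rho^*\ge0$, one feeds back the outflux. If the outgoing density is measured with an error $d$, the feedback law is
$$
U(t)-\rho^*\lambda(\rho^*)=k\Big(\big(\rho(t,1)+d(t)\big)\lambda(W(t))-\rho^*\lambda(\rho^*)\Big). \tag{1.2}
$$

Well-posedness without measurement error is treated in [6, 7]. For $d=0$, Coron and Wang [7] showed that the linearized loop is exponentially stable exactly when $|k|<1$ and $\rho^*\lambda'(\rho^*)/\lambda(\rho^*)>-1$. They also proved local nonlinear stability under these conditions. Chen, Liu and Wang [4] obtained global stabilization for $\rho^*=0$, and for $\rho^*>0$ with
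$$
\lambda(s)=\frac{A}{B+s},\qquad A,B>0. \tag{1.3}
$$
Semi-global stabilization by time-varying feedback is studied in [14]. Concerning disturbances, ISS of local hyperbolic systems is treated in [3]. Karafyllis and Krstic [9] give robustness estimates for (1.1) under a different feedback, which measures $W$.

The closest work is that of Göttlich, Herty and Weldegiyorgis [8]. For the velocity (1.3) and $\|\rho_0-\rho^*\|_2\le R$, their main theorem gives an estimate
$$
\|\rho(t)-\rho^*\|_2\le\gamma_2e^{-\gamma_1t}\|\rho_0-\rho^*\|_2+\gamma_3\|d\|_{L^\infty(0,t)},
$$
and they give an analogue for the upwind scheme. In the arXiv version, to which we refer, the constants depend on $R$ and on a bound for $d$. The proof there uses a weight $e^{-\beta x}$ with $\beta>0$ and $e^{-\beta}>2k$, which requires $k<1/2$.

In this paper we determine how large the effect of the error really is. For (1.3), every $k\in(0,1)$ and every $p\in[1,\infty]$, our results give
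$$
\|\rho(t)-\rho^*\|_p\le\frac{N_0}{k}\exp\Big(-\frac{\nu A\,t}{B+\rho^*+N_0/k^2}\Big)+\frac{k}{1-k}\,\frac{B+\rho^*}{B}\,\|d\|_{L^\infty(0,t)} \tag{1.4}
$$
for all nonnegative solutions. Here $N_0=\|\rho_0-\rho^*\|_p$, and $\nu>0$ is the root of an explicit equation. There is no restriction on the size of $N_0$ or $d$, and the coefficient of $\|d\|$ cannot be lowered.

More generally, we characterize the velocities for which ISS holds when $p\ge2$. For the nonincreasing ones among them we find all ISS gains and, if a linear gain exists, the threshold for the decay rate. We also show that the description of the gains fails when $\rho^*\lambda'(\rho^*)>0$.

Several ideas come from earlier work.

- The representation along characteristics and the characteristic equation appear in [7]. For $d=0$ the representation leads to an integral equation of the kind studied by Levin [10] and by Cooke and Yorke [5].
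- Our $L^2$ functional extends the quadratic energy [7, (3.33)] by the Lur'e device of integrating the nonlinearity. The passage from such a functional to ISS follows [13].
- Our comparison lemma is a relative entropy argument in the sense of [11].
- It is known that constant inputs are extremal for monotone systems [1, 12]. That principle does not apply directly here. Different solutions travel at different speeds, so (1.1)–(1.2) does not in general preserve order. Moreover, $L^p$ data need not lie between constant states.

Section 2 treats the conservation law and Section 3 the upwind scheme. Section 4 contains examples.

## 2. Stability and optimal gains for the conservation law with measurement error

Throughout, $\lambda\in C^1([0,\infty);(0,\infty))$, $\rho^*\ge0$ and $k\in(0,1)$. We leave out $k=0$, for which the error does not enter the system. We write $\|\cdot\|_p$ for the norm of $L^p(0,1)$ and set
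$$
\lambda^*=\lambda(\rho^*),\qquad \kappa=\frac{k}{1-k},\qquad \mu=\frac{1+k}{1-k}.
$$

**Definition 2.1 (Solution).** Let $T>0$ and $d\in L^\infty(0,T)$. A solution of (1.1)–(1.2) is a nonnegative $\rho\in C([0,T];L^1(0,1))$ such that
$$
\int_0^T\!\!\int_0^1\rho\,\big(\varphi_t+\lambda(W)\varphi_x\big)\,dx\,dt+\int_0^T\big((1-k)\rho^*\lambda^*+k\lambda(W)d\big)\varphi(t,0)\,dt+\int_0^1\rho_0\,\varphi(0,x)\,dx=0
$$
for all $\varphi\in C^1([0,T]\times[0,1])$ with $\varphi(T,\cdot)=0$ and $\varphi(\cdot,1)=k\varphi(\cdot,0)$.

Nonnegativity is part of the notion of solution, as in [8]. Our estimates hold for every solution on every interval, so uniqueness is not needed. They also cover an influx that is cut off at zero, because the cut-off amounts to replacing $d$ by an error of smaller modulus.

For a solution with $\rho_0\in L^p$ and a time $t$, we write
$$
N=\|\rho(t)-\rho^*\|_p,\qquad N_0=\|\rho_0-\rho^*\|_p,\qquad \delta=\|d\|_{L^\infty(0,t)}.
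$$
As usual, $\mathcal K$ denotes the continuous, strictly increasing functions on $[0,\infty)$ that vanish at $0$, and $\mathcal K_\infty$ the unbounded ones. A continuous function $\beta(r,t)$ is in $\mathcal{KL}$ if it is of class $\mathcal K$ in $r$ and decreases to $0$ as $t\to\infty$.

**Definition 2.2 (ISS, gains and admissible pairs).** A function $\gamma\in\mathcal K$ is an *ISS gain in $L^p$* if there is $\beta\in\mathcal{KL}$ such that
$$
N\le\beta(N_0,t)+\gamma(\delta)
$$
for all solutions and times. The equilibrium is *ISS in $L^p$* if it has an ISS gain. For $R\in(0,\infty]$, a pair $(\gamma_1,\gamma_3)$ of positive numbers is *$R$-admissible* if there is $\gamma_2$ such that
$$
N\le\gamma_2e^{-\gamma_1t}N_0+\gamma_3\delta\qquad\text{whenever }N_0<R.
$$

The results are expressed through
$$
g(s)=\frac{\rho^*\lambda^*}{\lambda(s)},\qquad h(s)=s-g(s),\qquad \theta=g'(\rho^*)=-\frac{\rho^*\lambda'(\rho^*)}{\lambda^*}.
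$$
Every constant $s\ge0$ is a steady state for the constant error $d=h(s)/\kappa$. We therefore define the *static gain*
$$
\Gamma(\delta)=\sup\{|s-\rho^*|:\ s\ge0,\ |h(s)|\le\kappa\delta\}.
$$
We also need the sector bounds
$$
m=\inf_{s\ne\rho^*}\frac{h(s)}{s-\rho^*},\qquad M=\max\Big\{1,\ \sup_{s\ne\rho^*}\frac{h(s)}{s-\rho^*}\Big\}.
$$
Since $h\in C^1$, $h(\rho^*)=0$ and $h(s)\le s$, we have $m\le1$ and $M<\infty$. The basic condition is
$$
(s-\rho^*)h(s)>0\ \text{ for all }s\ge0,\ s\neq\rho^*,\qquad\text{and}\qquad \lim_{s\to\infty}h(s)=\infty. \tag{H}
$$
It holds if $m>0$. Under (H), $\Gamma$ is finite and nondecreasing with $\Gamma(0+)=0$, so it has the class-$\mathcal K$ majorant
$$
\bar\Gamma(\delta)=\delta^2+\int_0^1\Gamma(\delta+s\delta^2)\,ds.
$$
Finally, for $\vartheta\in[0,1)$ let $\nu(\vartheta)$ be the unique positive root of
$$
ke^{\nu}+(1-k)\vartheta\int_0^1e^{\nu x}\,dx=1. \tag{2.1}
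$$
The function $\nu$ is continuous and decreasing, with $\nu(0)=\ln(1/k)$.

**Theorem 2.3 (Criterion for ISS).** Let $2\le p\le\infty$.

(a) The equilibrium is ISS in $L^p$ if and only if (H) holds.

(b) There is a $\gamma_3$ such that, for each finite $R$, some pair $(\gamma_1,\gamma_3)$ is $R$-admissible, if and only if $m>0$. If $m>0$ and $p=2$, one can take $\gamma_3=C(k)Mm^{-3/2}$, and $\delta\mapsto\gamma_3\delta$ is an ISS gain.

(c) An $\infty$-admissible pair exists if and only if $m>0$ and $\inf\lambda>0$.

**Theorem 2.4 (Optimal gain).** Let $\lambda$ be nonincreasing, let (H) hold, and let $1\le p\le\infty$. A function $\gamma\in\mathcal K$ is an ISS gain in $L^p$ if and only if $\gamma\ge\Gamma$.

**Theorem 2.5 (Optimal linear gain and decay rate).** Let $\lambda$ be nonincreasing, $m>0$ and $1\le p\le\infty$. Then $0\le\theta\le1-m$, and the following statements hold.

(a) Every solution satisfies
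$$
N\le\frac{N_0}{k}\exp\Big(-\nu(1-m)\,\lambda\big(\rho^*+N_0/k^2\big)\,t\Big)+\frac{\kappa}{m}\,\delta, \tag{2.2}
$$
where $\nu(1-m)$ is the root of (2.1) for $\vartheta=1-m$.

(b) Every pair with $\gamma_1<\lambda^*\nu(\theta)$ and $\gamma_3>\kappa/m$ is $R$-admissible for all finite $R$. If $\theta=1-m$, then $\gamma_1=\lambda^*\nu(\theta)$ is allowed as well.

(c) No pair with $\gamma_1>\lambda^*\nu(\theta)$ is $R$-admissible for any $R$. If $\gamma_3<\kappa/m$ and $R$ is large, no pair $(\gamma_1,\gamma_3)$ is $R$-admissible.

(d) For the velocity (1.3), $\theta=1-m=\rho^*/(B+\rho^*)$. The pairs that are $R$-admissible for all finite $R$ are exactly those with $\gamma_1\le\lambda^*\nu(\theta)$ and $\gamma_3>\kappa/m$.

**Theorem 2.6 (Resonance).** Let $\rho^*\lambda'(\rho^*)>0$, that is, $\theta<0$. Let $\gamma$ be an ISS gain in $L^p$ for some $1\le p\le\infty$. Then
$$
\liminf_{\delta\to0}\frac{\gamma(\delta)}{\delta}>\frac{\kappa}{1+|\theta|}=\lim_{\delta\to0}\frac{\Gamma(\delta)}{\delta},
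\qquad
\liminf_{\delta\to0}\frac{\gamma(\delta)}{\delta}\ge\frac{2k\,|\theta|}{\pi^2(1+k)}.
$$

**Remark.** Suppose that the flux $s\lambda(s)$ is strictly increasing. Then (H) holds for every $\rho^*$, because $h(s)=s\big(1-\rho^*\lambda^*/(s\lambda(s))\big)$ for $s>0$. By Theorem 2.6, $\bar\Gamma$ is not a gain when $\theta<0$. Hence, within this class, the conclusion of Theorem 2.4 holds for all $\rho^*$ if and only if $\lambda$ is nonincreasing.

### 2.1. Change of time and two lemmas

The proofs use the distance travelled, $\tau(t)=\int_0^t\lambda(W)\,dt'$, as the time variable. We regard $\rho$, $W$, $d$ and $N$ as functions of $\tau$, and a prime on such quantities denotes $d/d\tau$. We write
$$
f=\kappa d,\qquad \varepsilon=\kappa\delta,\qquad w=W-\rho^*.
$$
Note that $|f|\le\varepsilon$ up to the time considered, and that $|w|\le N$.

Every solution has the form $\rho(\tau,x)=u(\tau-x)$, where $u(-x)=\rho_0(x)$ for $x\in(0,1)$ and, for $\tau>0$,
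$$
u(\tau)=k\,u(\tau-1)+(1-k)\big(g(W(\tau))+f(\tau)\big),\qquad W(\tau)=\int_{\tau-1}^{\tau}u. \tag{2.3}
$$
To see this, take $W$ from the given solution and define $u$ recursively by the first equation. Then $u(\tau-x)$ and $\rho$ satisfy the same linear weak formulation. Given a smooth $\Psi$ compactly supported in $(0,\tau(T))\times(0,1)$, extend it by $\Psi(\tau,x+j)=k^j\Psi(\tau,x)$ for $j\in\mathbb N$. The function $\varphi=-\int_0^\infty\Psi(\tau+s,x+s)\,ds$ is a valid test function with $\varphi_\tau+\varphi_x=\Psi$. So the two solutions coincide.

Conversely, a nonnegative integrable $u$ that satisfies (2.3) with bounded $f$ defines a solution, with $t=\int_0^\tau ds/\lambda(W(s))$. For $d=0$, global solutions exist by [7, Lemma 2.1], after extending $\lambda$ to $\mathbb R$. They are nonnegative for $\rho_0\ge0$ by (2.3).

If $\rho_0\in L^p$, then (2.3) shows that $u$ is locally in $L^p$. If $y(\tau,x)$ is a locally integrable function of $\tau-x$ and $\phi\in C^1$, then $\int_0^1\phi y\,dx$ is absolutely continuous in $\tau$, and
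$$
\Big(\int_0^1\phi\,y\,dx\Big)'=\phi(0)y(\tau,0)-\phi(1)y(\tau,1)+\int_0^1\phi_x\,y\,dx. \tag{2.4}
$$

**Lemma 2.7 (Comparison).** Let $\Phi:\mathbb R\to[0,\infty)$ be convex and Lipschitz, and let $y=\Phi(\rho)$.

(i) The function $Y=\int_0^1\big(\frac1{1-k}-x\big)y\,dx$ satisfies
$$
\kappa\|y\|_1\le Y\le\frac{\|y\|_1}{1-k},\qquad Y'\le\Phi(g(W)+f)-\|y\|_1.
$$

(ii) Let $\vartheta\in[0,1)$ and $S\ge0$. If $\Phi(g(W)+f)\le\vartheta\|y\|_1+(1-\vartheta)S$ a.e. on $(\tau_0,\tau)$, then for $1\le p\le\infty$,
$$
\|y(\tau)\|_p\le S+e^{-\nu(\vartheta)(\tau-\tau_0)}\big(k^{-1}\|y(\tau_0)\|_p-kS\big).
$$

*Proof.* By (2.3) and convexity,
$$
\Phi(u(s))\le k\,\Phi(u(s-1))+(1-k)\,\Phi\big(g(W(s))+f(s)\big). \tag{2.5}
$$
Together with (2.4), this gives (i).

For (ii), take $\tau_0=0$ and write $\nu=\nu(\vartheta)$. Let $\varpi$ be the measure on $[0,1]$ with density $(1-k)\vartheta e^{\nu x}$ and an additional atom of mass $ke^\nu$ at $x=1$. By (2.1) it is a probability measure. From (2.5) and the hypothesis,
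$$
\Phi(u(s))-S\le k\big(\Phi(u(s-1))-S\big)+(1-k)\vartheta\int_0^1\big(\Phi(u(s-x))-S\big)\,dx.
$$
Hence $q(s)=\big(e^{\nu s}(\Phi(u(s))-S)+Se^{-\nu}\big)^+$ satisfies
$$
q(s)\le\int q(s-x)\,\varpi(dx)\qquad\text{for a.e. }s\in(0,\tau). \tag{2.6}
$$
For $p<\infty$, Jensen's inequality gives (2.6) for $q^p$ as well. Therefore
$$
I(s)=\int\Big(\int_{s-x}^{s}q^p\Big)\varpi(dx) \tag{2.7}
$$
is nonincreasing. We have $ke^\nu\int_{s-1}^sq^p\le I(s)\le\int_{s-1}^sq^p$, and $q\le\Phi(u)$ on $(-1,0)$. Since $ke^\nu\le1$, it follows that
$$
\|q(\tau-\cdot)\|_p\le(ke^\nu)^{-1}\|y(0)\|_p.
$$
The definition of $q$ and $e^{-\nu}\ge k$ give
$$
0\le y(\tau,x)\le S(1-ke^{-\nu\tau})+e^{-\nu(\tau-1)}q(\tau-x).
$$
Taking norms proves (ii) for finite $p$. The case $p=\infty$ follows by letting $p\to\infty$. ∎

For general velocities we use an ISS-Lyapunov function. Put
$$
z=\rho-W,\qquad \xi(x)=\tfrac12-x,\qquad P=\int_0^1\xi z\,dx,\qquad H(W)=\int_{\rho^*}^Wh(s)\,ds.
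$$
Then $\|\rho-\rho^*\|_2^2=\|z\|_2^2+w^2$ and $P^2\le\|z\|_2^2/12$. Define
$$
\mathcal L=\int_0^1(1+b\xi)z^2\,dx+2H(W)+a\Big(Pw+\frac\mu4w^2\Big),\qquad b=\frac{\mu}{4(M^2+\mu^2)},\quad a=6Mb.
$$

**Lemma 2.8 (ISS-Lyapunov function).** Suppose that $(s-\rho^*)h(s)\ge0$ for all $s\ge0$, and let $\rho_0\in L^2$. Then
$$
\tfrac34\|z\|_2^2+2H(W)+\tfrac{a\mu}{8}w^2\le\mathcal L\le\tfrac54\|z\|_2^2+2Mw^2, \tag{2.8}
$$
$$
\mathcal L'\le-\tfrac b2\|z\|_2^2-\tfrac a2\,w\,h(W)+awf+3f^2. \tag{2.9}
$$

*Proof.* Since $M,\mu\ge1$, we have $b\le\frac18$, $a\le\frac34$ and $a\mu\le\frac32M$. Inequality (2.8) follows from $0\le2H\le Mw^2$ and
$$
a|Pw|\le\frac{a\mu}8w^2+\frac{2a}{\mu}P^2\le\frac{a\mu}8w^2+\frac18\|z\|_2^2.
$$

Write $h=h(W)$, $v=z(\tau,0)-z(\tau,1)$ and $\sigma=\frac12\big(z(\tau,0)+z(\tau,1)\big)$. The first equation of (2.3) is equivalent to
$$
\sigma=f-h-\tfrac\mu2v. \tag{2.10}
$$
Applying (2.4) to $\rho$ and $\rho^2$, we find
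$$
w'=v,\qquad P'=\sigma,\qquad(\|z\|_2^2)'=2\sigma v,\qquad\Big(\int_0^1\xi z^2dx\Big)'=\sigma^2+\frac{v^2}4-\|z\|_2^2-2Pv.
$$
With (2.10), this yields
$$
\mathcal L'=-\mu v^2+2fv+aw(f-h)+(a-2b)Pv+b\Big(\sigma^2+\frac{v^2}{4}-\|z\|_2^2\Big).
$$
Since $h^2\le Mwh$, we have $b\sigma^2\le3bf^2+\frac a2wh+\frac34b\mu^2v^2$. Young's inequality gives
$$
|(a-2b)Pv|\le\tfrac b2\|z\|_2^2+\tfrac32bM^2v^2,\qquad 2fv\le\tfrac\mu2v^2+\tfrac2\mu f^2.
$$
The total coefficient of $v^2$ is then $-\frac\mu2+b\big(\frac32M^2+\frac34\mu^2+\frac14\big)\le0$. That of $f^2$ is $\frac2\mu+3b\le3$. This proves (2.9). ∎

### 2.2. Proof of Theorem 2.3

*Necessity.* This part is valid for all $p\in[1,\infty]$. In each of the three cases, undisturbed solutions converge to $\rho^*$. Applying the assumed estimate to the steady states and letting $t\to\infty$ gives
$$
|s-\rho^*|\le\gamma\big(|h(s)|/\kappa\big)\qquad\text{for all }s\ge0, \tag{2.11}
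$$
where $\gamma(\delta)=\gamma_3\delta$ in (b) and (c). So $\rho^*$ is the only zero of $h$, and $|h(s)|\to\infty$ as $s\to\infty$. Since $h(0)\le0$, we have $h<0$ on $[0,\rho^*)$.

Suppose that $h<0$ on $(\rho^*,\infty)$ too. For $d=0$, (2.3) and (2.4) then give
$$
\Big(\int_0^1\Big(\frac1{1-k}-x\Big)\rho\,dx\Big)'=-h(W)\ge0. \tag{2.12}
$$
The solution starting from $\rho^*+1$ could not converge to $\rho^*$, a contradiction. Hence (H) holds. In (b) and (c), (2.11) now gives $m\ge\kappa/\gamma_3$.

For (c), fix $s>\rho^*$, so that $0\le g(s)<s$. Let $u=g(s)$ on $(-1,-\frac12)\cup(0,\frac12)$ and $u=2s-g(s)$ on $(-\frac12,0)$. This solves (2.3) for $\tau\le\frac12$, with $f=0$ and $W=s$. At $t=1/(2\lambda(s))$ we have $N=N_0>0$. Thus $1\le\gamma_2\exp\big(-\gamma_1/(2\lambda(s))\big)$ for all $s>\rho^*$, and so $\inf\lambda>0$.

*Sufficiency, Step 1: the $L^2$ estimate in the time $\tau$.* Assume (H). If $|h(W)|\ge4\varepsilon$, then $awf\le\frac a4wh(W)$. Otherwise $|w|\le\Gamma(4\delta)$.

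The expression $\frac b2\|z\|_2^2+\frac a4wh(\rho^*+w)$ is a continuous, positive definite and proper function of $(\|z\|_2,w)\in[0,\infty)\times[-\rho^*,\infty)$. By (2.8), it is at least $\alpha(\mathcal L)$ for some $\alpha\in\mathcal K_\infty$. Thus (2.9) gives
$$
\mathcal L'\le-\alpha(\mathcal L)+\chi,\qquad \chi=a\varepsilon\,\bar\Gamma(4\delta)+3\varepsilon^2. \tag{2.13}
$$
If $\mathcal L(\tau)>\alpha^{-1}(2\chi)+\chi$, then $\mathcal L\ge\mathcal L(\tau)$ and $\mathcal L'\le-\frac12\alpha(\mathcal L)$ on $[0,\tau]$. Therefore
$$
\mathcal L(\tau)\le\alpha^{-1}(2\chi)+\chi\qquad\text{or}\qquad\mathcal L(\tau)+\tfrac\tau2\,\alpha(\mathcal L(\tau))\le\mathcal L(0). \tag{2.14}
$$
The inverse of $s\mapsto s+\frac\tau2\alpha(s)$ is of class $\mathcal{KL}$. By (2.8) we obtain, for $p=2$,
$$
N(\tau)\le\tilde\beta(N_0,\tau)+\tilde\gamma(\delta),\qquad\tilde\beta\in\mathcal{KL},\quad\tilde\gamma\in\mathcal K. \tag{2.15}
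$$

If $m>0$, we use instead $wh(W)\ge mw^2$ and $awf\le\frac{am}4w^2+\frac amf^2$. Then (2.8) and (2.9) give
$$
\mathcal L'\le-\tfrac25bm\,\mathcal L+\tfrac4m\varepsilon^2,\qquad\mathcal L\ge\tfrac34m\|\rho-\rho^*\|_2^2.
$$
Since $1/b\le8\mu M^2$, (2.15) holds with $\tilde\beta(N_0,\tau)=Ce^{-c\tau}N_0$ and $\tilde\gamma(\delta)=11\kappa\sqrt\mu\,Mm^{-3/2}\delta$.

*Step 2: the case $p>2$.* We have $|g(W)-\rho^*|=|w-h(W)|\le M|w|$. Lemma 2.7(ii), with $\Phi=|\cdot-\rho^*|$ and $\vartheta=0$, gives
$$
N(\tau_1)\le k^{\tau_1-\tau_0-1}N(\tau_0)+M\sup_{[\tau_0,\tau_1]}|w|+\varepsilon.
$$
Apply this on $[0,\tau/2]$ and then on $[\tau/2,\tau]$. Bound $|w|$ by Step 1, using $\|\rho_0-\rho^*\|_2\le N_0$. This proves (2.15) in $L^p$. If $m>0$, the new $\tilde\beta$ again has the form $Ce^{-c\tau}N_0$, and $\tilde\gamma$ is linear.

*Step 3: return to the time $t$.* If $\tilde\gamma(\delta)\ge\tilde\beta(N_0,0)$, then $N\le2\tilde\gamma(\delta)$. Otherwise $W\le\rho^*+2\tilde\beta(N_0,0)$ on $[0,\tau]$. In that case $\tau\ge\underline\lambda(N_0)t$, where $\underline\lambda(N_0)$ is the minimum of $\lambda$ on $[0,\rho^*+2\tilde\beta(N_0,0)]$. In both cases
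$$
N\le\tilde\beta\big(N_0,\underline\lambda(N_0)\,t\big)+2\tilde\gamma(\delta).
$$
The function $\underline\lambda$ is positive, continuous, nonincreasing and at least $\inf\lambda$. This proves sufficiency in (a), (b) and (c). ∎

### 2.3. Proof of Theorem 2.4

Every gain satisfies (2.11), hence $\gamma\ge\Gamma$. For the converse, let $\gamma\in\mathcal K$ with $\gamma\ge\Gamma$. The estimate must be uniform in $\delta$, although large errors can slow the transport down, and we can no longer afford to double the gain.

Fix $R>0$, consider a solution with $N_0\le R$, and put $c=\gamma(\delta)$. Define
$$
\Phi_\pm(s)=\big(\pm(s-\rho^*)-c\big)^+,\qquad\psi_\pm(\delta,n)=\min\big\{n,\ |h(\rho^*\pm(c+n))|-\varepsilon\big\}\quad(n\ge0).
$$
The minus sign is used only when $c<\rho^*$ and $c+n\le\rho^*$. If $c\ge\rho^*$, then $\Phi_-(\rho)=0$ and there is nothing to estimate.

The functions $\psi_\pm$ are continuous. They are positive for $n>0$, because $c\ge\Gamma(\delta)$, and by continuity they vanish at $n=0$. Since $g$ is nondecreasing and $h(s)$ has the sign of $s-\rho^*$,
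$$
\Phi_\pm(W)\le n\quad\Longrightarrow\quad\Phi_\pm(g(W)+f)\le n-\psi_\pm(\delta,n). \tag{2.16}
$$
Indeed, for the plus sign,
$$
g(W)+f-\rho^*-c\le g(\rho^*+c+n)+\varepsilon-\rho^*-c=n-\big(h(\rho^*+c+n)-\varepsilon\big),
$$
and the minus sign is symmetric.

*Step 1: large errors.* Suppose that $c>c_R:=(R+\rho^*)/k^2$. Take $\Phi(s)=\max\{s-\rho^*,\rho^*\}$. Then $\Phi(\rho)\ge|\rho-\rho^*|$ and $\|\Phi(\rho_0)\|_p\le R+\rho^*$.

As long as $W\le\rho^*+c$, (2.16) with $n=0$ gives $\Phi(g(W)+f)\le c$. Lemma 2.7(ii), with $\vartheta=0$ and $S=c$, then yields
$$
N(s)\le c+k^{s}\big((R+\rho^*)/k-kc\big)<c.
$$
Since $W$ is continuous and $|w|\le N$, the mass never reaches $\rho^*+c$. Thus $N<\gamma(\delta)$ in this case.

*Step 2: the excess mass for $c\le c_R$.* The set of $\delta$ with $\gamma(\delta)\le c_R$ is compact, because $\Gamma(\delta)\to\infty$ as $\delta\to\infty$. Fix a sign and put $n(s)=\|\Phi_\pm(\rho(s))\|_1$. For the minus sign, $c+n\le\rho^*$ because $\rho\ge0$.

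By Jensen's inequality, $\Phi_\pm(W)\le n$. Lemma 2.7(i) and (2.16) give
$$
Y'\le-\psi_\pm(\delta,n)\le0.
$$
Hence $n(s_1)\le n(s_0)/k$ for $s_0\le s_1$. In particular $n\le N_0/k$.

Let $\eta>0$. On the compact set of allowed $(\delta,n)$ with $\gamma(\delta)\le c_R$ and $k\eta\le n\le R/k$, the function $\psi_\pm$ has a positive lower bound. As $0\le Y\le R/(1-k)$, the inequality $n\ge k\eta$ can persist only for a bounded time. So there is $\tau_\eta$, depending on $R$ and $\eta$ but not on the solution or on $\delta$, such that $n(s)\le\eta$ for $\tau_\eta\le s\le\tau$ and for both signs.

*Step 3: the $L^p$ norm for $c\le c_R$.* By (2.16), $\Phi_\pm(g(W)+f)\le n$. Lemma 2.7(ii), with $\vartheta=0$ and $S=N_0/k$, gives $\|\Phi_\pm(\rho(s))\|_p\le2N_0/k$ on $[0,\tau]$. Apply the lemma again on $(\tau_\eta,\tau)$ with $S=\eta$. Since $|\rho-\rho^*|\le c+\Phi_+(\rho)+\Phi_-(\rho)$, we get
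$$
N-c\le\frac{4N_0}k,\qquad\text{and}\qquad N-c\le2\eta+4Rk^{\tau-\tau_\eta-2}\quad\text{if }\tau\ge\tau_\eta.
$$
Moreover $W\le\rho^*+c_R+R/k$, so $\tau\ge\lambda(\rho^*+c_R+R/k)\,t$.

*Step 4: construction of $\beta$.* For $t\in\mathbb R$, let $\beta_0(R,t)$ be the supremum of $(N-\gamma(\delta))^+$ over all solutions with $N_0\le R$ and all times at least $t$. It is nondecreasing in $R$ and nonincreasing in $t$. By Steps 1 and 3, $\beta_0(R,t)\le4R/k$, and $\beta_0(R,t)\to0$ as $t\to\infty$. Therefore
$$
\beta(R,t)=Re^{-t}+\frac1R\int_R^{2R}\!\!\int_{t-1}^t\beta_0(R',t')\,dt'\,dR',\qquad\beta(0,t)=0,
$$
is a $\mathcal{KL}$ majorant of $\beta_0$. So $\gamma$ is an ISS gain. ∎

### 2.4. Proof of Theorem 2.5

Since $g$ is nondecreasing, $0\le(g(s)-\rho^*)/(s-\rho^*)\le1-m$ for $s\ne\rho^*$. In particular $0\le\theta\le1-m$. Put $S=\varepsilon/m$ and $\nu_0=\nu(1-m)$. Lemma 2.7(ii), with $\Phi=|\cdot-\rho^*|$ and $\vartheta=1-m$, gives
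$$
N(s)\le S+e^{-\nu_0s}(N_0/k-kS),\qquad0\le s\le\tau. \tag{2.17}
$$

(a) If $S\ge N_0/k^2$, then $N\le S$. Otherwise (2.17) gives $N(s)\le(1-k)S+N_0/k\le N_0/k^2$ on $[0,\tau]$. Hence $\tau\ge\lambda(\rho^*+N_0/k^2)\,t$, and (2.17) implies (2.2).

(b) Write $\gamma_3=(1+\eta)\kappa/m$ with $\eta>0$, and let $N_0<R$. If $N(\tau)\le(1+\eta)S$, there is nothing to prove. Otherwise (2.17) gives $\eta S\le e^{-\nu_0\tau}N_0/k$. Using (2.17) again,
$$
|w(s)|\le N(s)\le C_1N_0e^{-\nu_0s}\quad\text{on }[0,\tau],\qquad C_1=(1+1/\eta)/k. \tag{2.18}
$$
Since $1/\lambda$ is Lipschitz on bounded sets,
$$
t=\int_0^\tau\frac{ds}{\lambda(W(s))}\le\frac{\tau}{\lambda^*}+C_2,
$$
where $C_2$ depends on $R$ and $\eta$ but not on the solution.

If $\theta=1-m$, put $\vartheta=\theta$. Otherwise choose $\vartheta\in(\theta,1-m)$ with $\lambda^*\nu(\vartheta)\ge\gamma_1$. By (2.18) there is $s_0\ge0$, independent of the solution, such that $|g(W)-\rho^*|\le\vartheta|w|$ for $s_0\le s\le\tau$. As $\varepsilon\le(1-\vartheta)S$, Lemma 2.7(ii) gives
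$$
N(\tau)\le S+k^{-1}C_1N_0\,e^{-\nu(\vartheta)(\tau-s_0)}.
$$
By (2.18), this also holds if $\tau<s_0$. Inserting $\tau\ge\lambda^*(t-C_2)$ proves (b).

(c) If $\gamma_3<\kappa/m$, some steady state $s$ has $|s-\rho^*|>\gamma_3|h(s)|/\kappa$. This excludes admissibility for $R>|s-\rho^*|$.

Now let $(\gamma_1,\gamma_3)$ be $R$-admissible. Take $d=0$ and a constant $\rho_0\in(\rho^*,\rho^*+R)$. As long as $W\ge\rho^*$, (2.3) gives $u(s)-\rho^*\ge k(u(s-1)-\rho^*)$. So $u>\rho^*$ and $W>\rho^*$ at all times, and $\tau\le\lambda^*t$. By admissibility $W\to\rho^*$, and hence $\tau\to\infty$.

Let $\vartheta\in[0,\theta)$, or $\vartheta=0$ if $\theta=0$. For large $s$ we have $g(W)-\rho^*\ge\vartheta w$. The positive function $q(s)=e^{\nu(\vartheta)s}(u(s)-\rho^*)$ then satisfies (2.6) with the inequality reversed. Thus (2.7), with exponent $1$, is positive and eventually nondecreasing. For some $c_0>0$ and all large $t$,
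$$
N\ge w\ge e^{-\nu(\vartheta)\tau}I(\tau)\ge c_0\,e^{-\nu(\vartheta)\lambda^*t}.
$$
So $\gamma_1\le\lambda^*\nu(\vartheta)$, and we let $\vartheta\to\theta$.

(d) Here $g(s)-\rho^*=\theta(s-\rho^*)$ with $\theta=\rho^*/(B+\rho^*)$, so $m=1-\theta$. By (b) and (c), it remains to exclude $\gamma_3=\kappa/m$.

Let $\nu=\nu(\theta)$. For any $S>0$, the function $u(s)=\rho^*+S+e^{-\nu s}$ solves (2.3) with $f=mS$. For this solution $\gamma_3\delta=S$ and
$$
N-S\ge e^{-\nu\tau}\ge e^{-\nu\lambda(\rho^*+S)t}.
$$
Admissibility for all finite $R$ would force $\gamma_1\le\nu\lambda(\rho^*+S)$ for every $S$. This is impossible, since $\lambda(s)\to0$ as $s\to\infty$. ∎

### 2.5. Proof of Theorem 2.6

By the necessity part of Section 2.2, (H) holds. Since $h'(\rho^*)=1+|\theta|$, we get $\Gamma(\delta)/\delta\to\kappa/(1+|\theta|)$. Put $G=\liminf_{\delta\to0}\gamma(\delta)/(\kappa\delta)$. We may assume that $G<\infty$.

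*Step 1: linearization.* Let $\bar u$ be a locally bounded solution of
$$
\bar u(s)=k\bar u(s-1)+(1-k)\big(\theta\bar W(s)+\bar f(s)\big),\qquad\bar W(s)=\int_{s-1}^s\bar u,\qquad|\bar f|\le1. \tag{2.19}
$$
Suppose that $\bar u$ either vanishes on $(-1,0)$ or is periodic. We claim that
$$
\|\bar u(\tau-\cdot)\|_1\le G\qquad\text{for all }\tau\ge0. \tag{2.20}
$$
We work on $[0,\tau]$ in the first case and on $[0,\infty)$ in the second. Since $\rho^*>0$, the function $u=\rho^*+\eta\bar u$ is nonnegative for small $\eta>0$. It solves (2.3) exactly, with
$$
f=\eta\bar f+\rho^*+\eta\theta\bar W-g(\rho^*+\eta\bar W),\qquad\text{so that}\qquad\|f\|_{L^\infty}\le\eta+o(\eta).
$$
The term $\beta(N_0,t)$ vanishes in the first case. In the second it is removed by advancing through many periods. Hence $\eta\|\bar u(\tau-\cdot)\|_1\le\gamma\big((\eta+o(\eta))/\kappa\big)$. As $\gamma$ is increasing, (2.20) follows.

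*Step 2: strict inequality.* Let $K_0(s)=(1-k)k^{\lfloor s\rfloor}$ for $s\ge0$, so that $\int_0^\infty K_0=1$. For zero initial data, iterating (2.19) gives $\bar W=K_0*(\theta\bar W+\bar f)$. Thus $\bar W=K*\bar f$, where $K$ is the locally bounded solution of the Volterra equation
$$
K=K_0+\theta\,K_0*K. \tag{2.21}
$$
Choosing $\bar f(s)=\operatorname{sgn}K(\tau-s)$ on $(0,\tau)$ in (2.20), and letting $\tau\to\infty$, gives $\int_0^\infty|K|\le G$. Integrating (2.21) then gives $\int_0^\infty K=1/(1+|\theta|)$.

Suppose that $G\le1/(1+|\theta|)$. Then $K\ge0$ a.e., and (2.21) gives $|\theta|K_0*K\le K_0$. Since $(1-k)k^s\le K_0(s)\le(1-k)k^{s-1}$, we obtain
$$
\int_0^\infty k^{-s}K(s)\,ds\le\frac1{k|\theta|}.
$$
So the Laplace transform $\hat K$ is continuous on $\operatorname{Re}\zeta\ge\ln k$. By the Riemann–Lebesgue lemma, $\hat K(\zeta_j)\to0$ along $\zeta_j=\ln k+2\pi ij$.

On the other hand, for $\operatorname{Re}\zeta>\ln k$,
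$$
\hat K=\hat K_0\,(1+\theta\hat K),\qquad\hat K_0(\zeta)=\frac{(1-k)(1-e^{-\zeta})}{\zeta\,(1-ke^{-\zeta})}.
$$
Each $\zeta_j$ is a pole of $\hat K_0$. This forces $\hat K(\zeta_j)=1/|\theta|$ for all $j$, a contradiction. Hence $G>1/(1+|\theta|)$.

*Step 3: a resonant error.* Choose $\omega\in(\pi,2\pi)$ with $\frac\omega2\cot\frac\omega2=\theta$, and let
$$
\bar u(s)=\frac{\sin(\omega(s+\frac12))}{\mu\sin(\omega/2)}.
$$
Then $\frac12\big(\bar u(s)+\bar u(s-1)\big)=\theta\bar W(s)$ and $\frac\mu2\big(\bar u(s)-\bar u(s-1)\big)=\cos\omega s$. Adding these identities gives (2.19) with $\bar f(s)=\cos\omega s$. Averaging (2.20) over a period yields
$$
G\ge\frac{2}{\pi\mu\sin(\omega/2)}\ge\frac{2\,|\cot(\omega/2)|}{\pi\mu}\ge\frac{2|\theta|}{\pi^2\mu}.
$$
Since $\kappa/\mu=k/(1+k)$, this is the second assertion. ∎

## 3. Stability and optimal gains for the upwind scheme with measurement error

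Let $\Delta x=1/J$, $x_j=(j-\frac12)\Delta x$ and $t^n=n\Delta t$. We use the scheme of [4, 8], with the boundary relation imposed for all $n\ge0$:
$$
\begin{aligned}
\rho_j^{n+1}&=(1-r^n)\rho_j^n+r^n\rho_{j-1}^n\quad(1\le j\le J),& r^n&=\lambda(W^n)\frac{\Delta t}{\Delta x},\\
\rho_0^n&=k\rho_J^n+(1-k)\big(g(W^n)+\kappa d^n\big),& W^n&=\Delta x\sum_{j=1}^J\rho_j^n.
\end{aligned} \tag{3.1}
$$
We again consider nonnegative solutions. Definition 2.2 applies with $t=t^n$, $\delta=\max_{i<n}|d^i|$ and $\|y\|_p=(\Delta x\sum_{j=1}^J|y_j|^p)^{1/p}$, which is the maximum norm for $p=\infty$.

We assume that $\lambda$ is bounded and that $g'$ is bounded below. We consider all meshes with
$$
\Delta t\,\sup\lambda\le\Delta x,\qquad\Delta x\,\inf g'\ge-1. \tag{3.2}
$$
For nonincreasing $\lambda$, these requirements reduce to the CFL condition $\lambda(0)\Delta t\le\Delta x$. For other velocities the CFL condition alone is not enough. For example, when $J=1$ and $d=0$, the scheme reads $W^{n+1}=W^n-(1-k)\Delta t\,\lambda(W^n)h(W^n)$. This is unstable if $(1-k)\Delta t\,\lambda^*h'(\rho^*)>2$.

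For $\vartheta\in[0,1)$, define $\zeta>1$ and $\nu_J(\vartheta)$ by
$$
k\zeta^J+(1-k)\vartheta\,\Delta x\sum_{j=1}^J\zeta^j=1,\qquad\nu_J(\vartheta)=\frac{1-\zeta^{-1}}{\Delta x}. \tag{3.3}
$$
The first equation is a Riemann sum approximation of (2.1), with $J\ln\zeta\in(0,\ln(1/k)]$ in place of $\nu$. Hence $\nu_J(\vartheta)\to\nu(\vartheta)$ as $J\to\infty$. Also $\nu_J(0)=(1-k^{\Delta x})/\Delta x\ge1-k$.

**Theorem 3.1 (Discrete ISS).** Consider the meshes satisfying (3.2).

(a) Let $2\le p\le\infty$. If (H) holds, then (3.1) is ISS with $\beta$ and $\gamma$ independent of the mesh. If (3.1) is ISS on one mesh, then (H) holds.

(b) Let $\lambda$ be nonincreasing, let (H) hold, and let $1\le p\le\infty$. Every $\gamma\in\mathcal K$ with $\gamma\ge\Gamma$ is an ISS gain, with $\beta$ independent of the mesh. No other $\gamma\in\mathcal K$ is a gain on any mesh.

(c) If in (b) also $m>0$, then (2.2) holds with $\nu_J$ in place of $\nu$.

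*Proof.* Put $f^n=\kappa d^n$, $\ell^n=r^n\Delta x\le\Delta x$ and $\tau^n=\sum_{i<n}\ell^i$. We prove discrete forms of the two lemmas and then apply the arguments of Section 2. The substitute for (2.4) is the identity
$$
\sum_{j=1}^J\phi_j(y_{j-1}-y_j)=\phi_1y_0-\phi_{J+1}y_J+\sum_{j=1}^J(\phi_{j+1}-\phi_j)y_j. \tag{3.4}
$$

*Step 1: comparison.* Let $y_j^n=\Phi(\rho_j^n)$. By convexity,
$$
y_j^{n+1}\le(1-r^n)y_j^n+r^ny_{j-1}^n,\qquad y_0^n\le ky_J^n+(1-k)\Phi(g(W^n)+f^n).
$$
Take $\phi_j=\frac1{1-k}-(j-1)\Delta x$ and $Y^n=\Delta x\sum_{j=1}^J\phi_jy_j^n$. Then (3.4) gives Lemma 2.7(i), with $(Y^{n+1}-Y^n)/\ell^n$ in place of $Y'$. For $y=\rho$ the same computation is an identity, which is the discrete form of (2.12).

For Lemma 2.7(ii), assume its hypothesis at the steps $0,\dots,n-1$. For $i\le n$ set
$$
\Lambda^i=\prod_{l<i}\big(1-r^l+r^l/\zeta\big)\in\big(0,e^{-\nu_J(\vartheta)\tau^i}\big],\qquad q_j^i=\Big(\frac{y_j^i-S}{\Lambda^i\zeta^j}+S\zeta^{-J}\Big)^+.
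$$
Let $\varpi_j=(1-k)\vartheta\Delta x\,\zeta^j$ for $1\le j\le J$, with $k\zeta^J$ added for $j=J$. By (3.3) these weights sum to one. For $i<n$,
$$
q_0^i\le\sum_{j=1}^J\varpi_jq_j^i,\qquad q_j^{i+1}\le(1-\tilde r^i)q_j^i+\tilde r^iq_{j-1}^i,\qquad\tilde r^i=\frac{r^i/\zeta}{1-r^i+r^i/\zeta}.
$$
By Jensen's inequality the same relations hold for $q^p$. Hence $I^i=\sum_j\varpi_j\sum_{l=1}^j(q_l^i)^p$ satisfies
$$
I^{i+1}-I^i\le\tilde r^i\sum_j\varpi_j\big((q_0^i)^p-(q_j^i)^p\big)\le0.
$$
Since $q_j^0\le y_j^0$, we get $\|q^n\|_p\le(k\zeta^J)^{-1}\|y^0\|_p$. Also $y_j^n\le S(1-k\Lambda^n)+\Lambda^n\zeta^Jq_j^n$. Therefore
$$
\|y^n\|_p\le S+\Lambda^n\big(k^{-1}\|y^0\|_p-kS\big). \tag{3.5}
$$
The case $p=\infty$ again follows in the limit. The estimate can be started at any step.

*Step 2: the Lyapunov function.* Assume (H). Put
$$
z_j=\rho_j-W,\qquad\xi_j=\tfrac12-x_j,\qquad P=\Delta x\sum_{j=1}^J\xi_jz_j,\qquad v=z_0-z_J,\qquad\sigma=\tfrac12(z_0+z_J).
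$$
Relation (2.10) is unchanged. For a small $b>0$ and $a=12Mb$, define
$$
\mathcal L=Z+2H(W)+aX,\qquad Z=\Delta x\sum_{j=1}^J(1+b\xi_j)z_j^2,\qquad X=Pw+\frac{\mu+\Delta x}4w^2.
$$
As in (2.8), $\mathcal L$ is comparable to $\|\rho-\rho^*\|_2^2$, uniformly in the mesh.

We drop the index $n$ and mark the next step by a subscript $+$. We have $w_+=w+\ell v$ and $(z_j)_+=(1-r)z_j+rz_{j-1}-\ell v$. By (3.4), $P_+=P+\ell(\sigma-\frac{\Delta x}2v)$. Expanding the squares and using convexity and (3.4), we find
$$
\begin{aligned}
(Z_+-Z)/\ell&\le(2-b\Delta x)\sigma v+b\big(\sigma^2+\tfrac14v^2-\|z\|_2^2\big)-2bvP_+-\ell v^2,\\
(X_+-X)/\ell&=w(f-h)+vP_++\tfrac14(\mu+\Delta x)\ell v^2.
\end{aligned}
$$
By (3.2), $h'\le1+1/\Delta x$. Taylor's formula therefore gives
$$
2\big(H(W_+)-H(W)\big)/\ell\le2hv+\ell v^2+v^2.
$$
Combining the three relations and using (2.10), we obtain
$$
\frac{\mathcal L_+-\mathcal L}{\ell}\le-\Big(\mu-1-\frac{a\mu}2\Big)v^2+2fv+aw(f-h)+a(|P|+|\sigma|)|v|+b\Big(\sigma^2+\frac{v^2}4-\|z\|_2^2\Big).
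$$
Now use
$$
a(|P|+|\sigma|)|v|\le\tfrac b2\|z\|_2^2+b\sigma^2+42M^2bv^2,\qquad2b\sigma^2\le6bf^2+\tfrac a2wh+\tfrac32b\mu^2v^2.
$$
Choose $b$, depending only on $k$ and $M$, so small that the total coefficient of $v^2$ is at most $-(\mu-1)/2$. After absorbing $2fv$,
$$
\frac{\mathcal L_+-\mathcal L}{\ell}\le-\frac b2\|z\|_2^2-\frac a2wh+awf+\Big(6b+\frac2{\mu-1}\Big)f^2.
$$

*Step 3: conclusion.* As in (2.13), we get $\mathcal L^{n+1}\le\mathcal L^n+\ell^n(\chi-\alpha(\mathcal L^n))$. Here $\alpha\in\mathcal K_\infty$, $\chi$ is a class-$\mathcal K$ function of $\delta$, and neither depends on the mesh.

If $\mathcal L^{n+1}>\alpha^{-1}(2\chi)+\chi$, then $\mathcal L^n>\alpha^{-1}(2\chi)$, because $\ell^n\le1$. Hence $\mathcal L^{n+1}\le\mathcal L^n-\frac12\ell^n\alpha(\mathcal L^n)$. Backward induction gives (2.14), and so (2.15) for $p=2$.

Steps 2 and 3 of Section 2.2 now apply, with (3.5) and $\nu_J(0)\ge1-k$. The time $\tau/2$ is replaced by the next grid time, which is at most $1$ later. This proves sufficiency in (a).

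The necessity statements in (a) and (b) use only the constant steady states and (2.12). Both are available for the scheme.

For sufficiency in (b), follow Section 2.3. The continuity argument in its Step 1 becomes an induction on $n$, using (3.5). Its Step 2 uses the discrete inequality for $Y$, with $\tau_\eta$ replaced by the next grid time. In its Step 3, the decay factor is at most $e^{-(1-k)(\tau^n-\tau_\eta-1)}$. None of these bounds depends on the mesh, so the supremum defining $\beta_0$ may include all meshes.

Finally, (c) follows from (3.5) exactly as (2.2) followed from (2.17). ∎

## 4. Examples

The values below come from the formulas of Section 2. No simulation is involved.

### 4.1. Example 1

For the velocity (1.3), Theorem 2.5 gives (1.4) with $\nu=\nu(\theta)$ and $\theta=\rho^*/(B+\rho^*)$. By Theorem 2.3(c), no exponential $L^2$ estimate holds with all constants independent of the initial data.

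The experiments in [8] use $A=B=1$ and $k=0.3$. The last column below lists the rates tabulated there, which come from the discrete Lyapunov function of [8] for particular initial data.

| $\rho^*$ | least linear gain $\kappa/m$ | optimal rate $\lambda^*\nu(\theta)$ | rate in [8] |
|---|---|---|---|
| $0$ | $3/7$ | $\ln(10/3)\approx1.204$ | $\approx0.128$ |
| $1$ | $6/7$ | $\approx0.284$ | $0.0244$ |

### 4.2. Example 2

Let $\lambda(s)=(1+s)^{-q}$ and $\rho^*>0$. For $0<q\le1$ the function $g$ is concave, so the infimum defining $m$ is attained at $s=0$. Hence $m=(1+\rho^*)^{-q}$, and the least linear gain is $\kappa(1+\rho^*)^q$ in every $L^p$. For $q>1$ we have $h(s)\to-\infty$, and ISS fails.

### 4.3. Example 3

Global stabilization does not imply ISS, even for decreasing velocities. Take $\rho^*=1$ and $\lambda(s)=(2+s)/(1+s+s^2)$. Then $h(s)=(s-1)/(s+2)$.

By Lemma 2.8, every undisturbed $L^2$ solution has bounded mass and converges exponentially to $\rho^*$. However $|h|<1$, so errors smaller than $1/\kappa$ sustain steady states of arbitrarily large mass.

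### 4.4. Example 4

Take $\rho^*=1$ and $\lambda(s)=2+\tanh(2n(s-1))$ with $n\ge1$. Then $m=1$, $M\le5n$ and $\theta=-n$. The static gain satisfies $\Gamma(\delta)\le\kappa\delta$ for every $n$.

By Theorems 2.3(b) and 2.6, the infimum of the slopes of the linear ISS gains in $L^2$ lies between $2kn/(\pi^2(1+k))$ and $5C(k)n$. So the true gain has exact order $n$ while the static gain stays bounded. In particular, the linear dependence on $M$ in Theorem 2.3(b) cannot be improved.

## 5. Conclusion

For nonnegative solutions and $0<k<1$, condition (H) decides ISS of the closed loop in $L^p$, $p\ge2$. For nonincreasing velocities satisfying (H), constant errors determine the set of ISS gains in every $L^p$, and the upwind scheme has the same set under the CFL condition. When $\rho^*\lambda'(\rho^*)>0$, small time-varying errors are strictly worse than constant ones.

Three questions are not settled here. For velocities that are not nonincreasing, we have not proved sufficiency of (H) for $p<2$, and we have only bounds for the optimal gain. We also do not know whether the endpoint rate in Theorem 2.5(b) is always admissible when $\theta<1-m$.
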